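# The sample complexity of worst-case identification of FIR systems to within a factor of $\sqrt N$

Claude

*Autonomous unpublished manuscript*

**Abstract:** A linear system with an impulse response of length $N$ is to be identified from outputs corrupted by an arbitrary disturbance of magnitude at most $\delta$. Dahleh, Theodosopoulos and Tsitsiklis showed that, for fixed $K>1$, the shortest input guaranteeing an uncertainty set of $\ell_1$ diameter at most $2K\delta$ has length $2^{Nf(1/K)+o(N)}$, for an explicit function $f$. We prove that this length lies between constant multiples of $N2^{Nf(1/K)}$ and $N^{3/2}2^{Nf(1/K)}$, and that the second quantity is the exact order of the length needed by a random binary input. The lower bound holds for all real-valued inputs and exceeds the sphere-covering bound by a factor of order $\sqrt N$. Its proof is information-theoretic.

**Keywords:** Worst-case identification; sample complexity; bounded noise; covering codes; entropy inequalities.

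## 1. Introduction

In worst-case identification, only an amplitude bound on the measurement noise is known. An experiment is judged by the diameter of the set of plants that it may fail to rule out. For the $\ell_1$ norm, noise bounded by $\delta$ and inputs bounded by 1, sufficiently rich inputs bring this diameter down to $2\delta$ [13,18]. Such inputs are long: for plants with a finite impulse response (FIR) of length $N$, exponential lower bounds were found in [11,14]. A review is given in [8].

The sharpest result known to us is due to Dahleh, Theodosopoulos and Tsitsiklis [6]. For a target diameter $2K\delta$, they proved that a length of about $\frac12 2^{Nf(1/K)}$ is necessary and that $2^{Nf(1/K)+o(N)}$ is sufficient. Existing tools narrow this range to some extent. For binary inputs, the sphere-covering bound of coding theory [3] raises the lower bound to order $N^{1/2}2^{Nf(1/K)}$. The construction and tail estimate of [6], combined with the convex hull estimate of Hayakawa, Lyons and Oberhauser [9], give an upper bound of order $N^{7/2}2^{Nf(1/K)}$.

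In this paper, we replace the exponents $1/2$ and $7/2$ by $1$ and $3/2$. The lower bound is the main contribution. It cannot be reached by counting the plants that each output sample excludes, because that count gives only the sphere-covering bound. We use instead the fact that a successful input defines an *unbiased* randomized quantizer of the discrete cube, and we compare two independent runs of this quantizer. For the upper bound, we analyze the overlapping windows of a random binary input, and we show that the result is optimal for such inputs up to a constant. A factor of $\sqrt N$ remains between our bounds for the best input.

Several related problems have been studied. Sequences whose windows form a covering code are constructed in [2,16,19]. For a fixed covering radius, the sphere-covering bound gives their order of magnitude [16], and it is asymptotically exact for unrestricted binary codes [12]. In our problem the radius is proportional to $N$, and covering is only a necessary condition. Cubes inside random sign polytopes are studied in [7], with an unspecified constant factor in the dilation. Dimension-dependent gains over counting bounds occur in Euclidean covering [5] and in discrepancy theory [15].

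Our proofs also borrow ideas. The lower bound uses the growth of entropy under binary noise [20], the type counting behind the $\frac12\log N$ redundancy of lossy coding [21], and conditionally independent copies [22]. It was suggested by Talagrand's positivity principle for the overlap of two replicas [17]. The upper bound adapts the nearest-point argument of [9] and uses the fourth moment method [1].

## 2. Problem definition

We use the model of [6]. A plant is a vector $h\in\mathcal M_N=\mathbb R^N$. The set $U_n$ of inputs of length $n$ consists of the real sequences with $|u_i|\le1$ that vanish outside $1\le i\le n$. The observed output is $y=h*u+d$, where $\|d\|_\infty\le\delta$ and

$$(h*u)_t=\langle h,w^t\rangle,\qquad w^t=(u_{t-1},\dots,u_{t-N}).$$

We call the vectors $w^t$, $2\le t\le n+N$, the *windows* of $u$; all other $w^t$ are zero. The uncertainty set is

$$S_{N,n}(y,u)=\{\phi\in\mathcal M_N : \|y-\phi*u\|_\infty\le\delta\}.$$

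Let $D_{N,n}(u)$ be the supremum of its $\ell_1$ diameter over all plants and disturbances. For a fixed $K>1$, we study

$$n^*(N,K)=\min\Big\{n : \inf_{u\in U_n}D_{N,n}(u)\le2K\delta\Big\}.$$

Let $\eta(p)=-p\ln p-(1-p)\ln(1-p)$, and put

$$\alpha=\frac1K,\qquad \rho=\frac{1-\alpha}2,\qquad \ell=\ln\frac{1-\rho}{\rho},\qquad f(\alpha)=1-\frac{\eta(\rho)}{\ln2},\qquad \Lambda=2^{Nf(\alpha)}.$$

In this notation, the main theorem of [6] states that

$$\tfrac12\Lambda-N+2\lceil N/K\rceil-1\le n^*(N,K)\le 2^{o(N)}\Lambda. \tag{2.1}$$

Throughout, $c$ and $C$ denote positive constants that depend only on $K$ and may change from line to line, and $N$ is assumed large in terms of $K$. We write $Q=\{-1,1\}^N$, and $d_H$ is the Hamming distance on $Q$.

The requirement on the input has a geometric form. The symmetric set $\{h:\|h*u\|_\infty\le\delta\}$ is the uncertainty set for $y=0$, and it contains half the difference of any two members of any uncertainty set. Hence

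$$D_{N,n}(u)=2\delta\Big/\min_{\|h\|_1=1}\|h*u\|_\infty .$$

The denominator is continuous on the compact set $U_n$, so the infimum defining $n^*(N,K)$ is attained. Moreover, $D_{N,n}(u)\le2K\delta$ if and only if

$$\max_t|\langle h,w^t\rangle|\ge\alpha\|h\|_1\quad\text{for all }h\in\mathbb R^N. \tag{2.2}$$

This is property P of [6]. Both sides are support functions, so (2.2) is equivalent to

$$\alpha x\in\operatorname{conv}\{\pm w^t\}\quad\text{for all }x\in Q. \tag{2.3}$$

We also need two binomial estimates. In the identity

$$2^{-N}\binom Nr=\Lambda^{-1}e^{\ell(r-\rho N)}\cdot\binom Nr\rho^r(1-\rho)^{N-r},$$

the binomial probability on the right is at most $C/\sqrt N$ for every $r$, and at least $c/\sqrt N$ for $r=\lfloor\rho N\rfloor$. Therefore, for every real $t$,

$$F(t):=2^{-N}\sum_{r\le\rho N+t}\binom Nr\le\frac{Ce^{\ell t}}{\Lambda\sqrt N},\qquad\text{and}\qquad 2^{-N}\binom N{\lfloor\rho N\rfloor}\ge\frac{c}{\Lambda\sqrt N}. \tag{2.4}$$

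The upper bound in (2.1) is obtained from a *random binary input*, meaning that $u_1,\dots,u_n$ are independent uniform signs. Our first theorem shows how short such an input can be, and so sets the target for the main theorem.

**Theorem 2.1.** *For every $K>1$ there is a $c_0>0$ such that a random binary input of length $n\le c_0N^{3/2}2^{Nf(1/K)}$ satisfies $D_{N,n}(u)>2K\delta$ with probability tending to 1 as $N\to\infty$.*

**Proof.** Say that $w$ covers $x\in Q$ if $|\langle w,x\rangle|\ge\alpha N$. By (2.2), it suffices to find a point covered by no window. A sign vector covers a fraction $q=2F(0)$ of $Q$. A window containing zeros covers a fraction at most $2q$, because a point that it covers stays covered with probability at least $1/2$ when the zeros are replaced by random signs.

Cut the input into $k$ segments of length $L=\lfloor1/(8q)\rfloor$, the last possibly shorter. By (2.4), $k\le1+16qn\le1+Cc_0N$. Choose $c_0$ so small that $2^k\le2\sqrt\Lambda$.

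Let $G_i\subseteq Q$ be the set of points covered by no window lying inside one of the first $i$ segments. Condition on these segments. For a window $w^t$ inside segment $i+1$, let $\zeta_t$ be the number of points of $G_i$ that it covers. Then $E\zeta_t=q|G_i|$ and $0\le\zeta_t\le q2^N$. Also, $\zeta_t$ and $\zeta_{t'}$ are independent when $|t-t'|\ge N$. Thus $\sum_t\zeta_t$ has mean at most $|G_i|/8$ and variance at most

$$2NL\cdot q2^N\cdot q|G_i|\le \tfrac14Nq2^N|G_i|.$$

If $|G_i|\ge2^{N-i}$, Chebyshev's inequality shows that $|G_{i+1}|<|G_i|/2$ has conditional probability at most $2Nq2^i$. Hence $|G_k|\ge2^{N-k}$, except with probability at most $2Nq2^k\le C\sqrt{N/\Lambda}$.

At most $(k+1)N$ windows do not lie inside a segment. Together they cover at most $2(k+1)Nq2^N$ points, which is less than $2^{N-k}$ for large $N$. So some point of $G_k$ is uncovered. □

Theorem 2.1 leaves two questions. Do random inputs of this order of length succeed? And how much can be saved by a carefully designed input, possibly with values inside $(-1,1)$? The main theorem shows that random inputs do succeed, and that no design saves more than a factor of order $\sqrt N$.

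**Theorem 2.2.** *For every $K>1$ there are constants $c_1,c_2>0$ such that the following hold for all sufficiently large $N$.*

(a) $n^*(N,K)\ge c_1N\,2^{Nf(1/K)}$.

(b) $n^*(N,K)\le\lceil c_2N^{3/2}\,2^{Nf(1/K)}\rceil$. *Indeed, a random binary input of at least this length satisfies $D_{N,n}(u)\le2K\delta$ with probability at least $1-2^{-N}$.*

We first collect some probabilistic tools. Entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ are measured in nats. Their basic properties can be found in [4].

**Lemma 2.1.** (a) *A sum of independent $\{0,1\}$-valued random variables with total variance $\sigma^2>0$ takes each value with probability at most $1/\sigma$.*

(b) *If $R$ is an integer-valued random variable and $z$ is real, then $H(R)\le\ln(1+E|R-z|)+3$.*

(c) (Hoeffding [10, Theorem 4]) *Let $S$ be a uniform $r$-element subset of $\{1,\dots,N\}$, and let $i_1,\dots,i_r$ be independent uniform indices. For real $a_1,\dots,a_N$ and convex $\varphi:\mathbb R\to\mathbb R$,*

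$$E\varphi\Big(\sum_{i\in S}a_i\Big)\le E\varphi\Big(\sum_{k=1}^ra_{i_k}\Big).$$

**Proof.** For (a), the identity $|1-p+pe^{is}|^2=1-4p(1-p)\sin^2(s/2)$ bounds the modulus of the characteristic function by $\exp(-2\sigma^2s^2/\pi^2)$ on $[-\pi,\pi]$. Fourier inversion gives the claim.

For (b), let $s=1+E|R-z|$. We have $\sum_{k\in\mathbb Z}e^{-|k-z|/s}\le4s$. The relative entropy of the law of $R$ with respect to the law proportional to $e^{-|k-z|/s}$ is nonnegative, so $H(R)\le\ln(4s)+1$. □

We now begin the proof of part (a) of the theorem. We will show that if the convex hull of $v^1,\dots,v^m\in[-1,1]^N$ contains $\alpha Q$, then

$$m\ge cN\Lambda. \tag{2.5}$$

By (2.3), this applies with $m=2(n^*(N,K)+N-1)$ and gives part (a). In proving (2.5), we may assume that $m\le N\Lambda$.

For each $x\in Q$, fix a probability vector $\lambda(x)$ with $\sum_j\lambda_j(x)v^j=\alpha x$. Consider the following experiment.

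1. Draw $X$ uniformly from $Q$.
2. Given $X$, draw an index $J$ with law $\lambda(X)$.
3. Given $(X,J)$, draw $V\in Q$ with independent coordinates and mean $v^J$.

Let $Z=(J,V)$, and let $Z'=(J',V')$ be a conditionally independent copy of $Z$ given $X$. By construction, $E[V\mid X]=\alpha X$. Define

$$R=d_H(X,V),\qquad \kappa=\Pr(J=J')=E\sum_j\lambda_j(X)^2>0,\qquad A=\frac{\kappa m}{\Lambda\sqrt N}.$$

Our goal is the inequality $\kappa\le CA/\sqrt N$, which becomes (2.5) after cancelling $\kappa$. The next lemma allows all error terms to be expressed through $A$.

**Lemma 2.2.** *We have $A\ge c$, $\;E|R-\rho N|\le CA$, and*

$$H(X\mid Z)\ge N\eta(\rho)-\tfrac12\ln N-\ln A. \tag{2.6}$$

**Proof.** Fix a real $t$. Let $q_j(x)$ be the probability that a sign vector with independent coordinates and mean $v^j$ lies within distance $\rho N+t$ of $x$. Then $Eq_j(X)^2\le Eq_j(X)=F(t)$. By the Cauchy–Schwarz inequality and (2.4),

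$$\Pr(R\le\rho N+t)=E\sum_j\lambda_j(X)q_j(X)\le\sqrt{\kappa mF(t)}\le C\sqrt A\,e^{\ell t/2}. \tag{2.7}$$

Since $E\langle V,X\rangle=\alpha N$, we have $ER=\rho N$. Therefore

$$B:=E|R-\rho N|=2\int_0^\infty\Pr(R\le\rho N-t)\,dt\le C\sqrt A.$$

By Markov's inequality, $\Pr(R\le\rho N+2B)\ge\frac12$. Substituting in (2.7) gives $\frac12\le C\sqrt A\,e^{C\sqrt A}$. Thus $A\ge c$, and hence $B\le CA$.

Finally, $V$ is conditionally independent of $X$ given $J$. By Jensen's inequality,

$$I(X;Z)=I(X;J)\le\ln m+E\ln\lambda_J(X)\le\ln(m\kappa)=\ln(A\Lambda\sqrt N).$$

As $H(X)=N\ln2=N\eta(\rho)+\ln\Lambda$, this proves (2.6). □

Because $A\ge c$, additive constants can from now on be absorbed into terms $CA$.

Set $\tau=N^{-1/2}$ and $T=N\tau=\sqrt N$. Let $Y$ be obtained from $X$ by reversing each sign with probability $\tau$, the reversals being independent of one another and of $(X,Z,Z')$. We compare the entropy that this noise adds when one copy is known and when both are known:

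$$\Gamma_1=H(Y\mid Z)-H(X\mid Z),\qquad \Gamma_2=H(Y\mid Z,Z')-H(X\mid Z,Z').$$

**Lemma 2.3.** $\;\Gamma_2\le2\Gamma_1\le2\alpha\ell T+\ln T+CA$.

**Proof.** For any finite random variable $W$,

$$I(Z;Z'\mid W)=I(Z;Z')+H(W\mid Z)+H(W\mid Z')-H(W\mid Z,Z')-H(W).$$

Apply this to $W=Y$ and to $W=X$, and subtract. Since $H(Y)=H(X)$ and $I(Z;Z'\mid X)=0$, we obtain

$$2\Gamma_1-\Gamma_2=I(Z;Z'\mid Y)\ge0.$$

Next, let $\tilde R=d_H(Y,V)$. Given $(X,V)$, it has mean $(1-2\tau)R+T$ and variance at most $T$. Hence $E\tilde R=\rho N+\alpha T$ and $E|\tilde R-E\tilde R|\le\sqrt T+CA$. Lemma 2.1(b) gives $H(\tilde R)\le\frac12\ln T+CA$.

The function $r\mapsto\ln\binom Nr$, extended by the gamma function, is concave on $[0,N]$. By Jensen's inequality and Stirling's formula,

$$H(Y\mid Z)\le H(\tilde R)+E\ln\binom N{\tilde R}\le\tfrac12\ln T+N\eta(\rho+\alpha\tau)-\tfrac12\ln N+CA.$$

Since $\eta$ is concave and $\eta'(\rho)=\ell$, we have $N\eta(\rho+\alpha\tau)\le N\eta(\rho)+\alpha\ell T$. Subtracting (2.6) gives $\Gamma_1\le\alpha\ell T+\frac12\ln T+CA$. □

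To bound $\Gamma_2$ from below, let $\pi$ be the empirical distribution of the $N$ pairs $(X_iV_i,X_iV_i')$. It is a random probability vector indexed by $a=(a_1,a_2)\in\{-1,1\}^2$. Given $X$, the two entries of each pair are independent signs with mean $\alpha$. Therefore

$$E\pi=\nu,\qquad\text{where }\nu(a)=\tfrac14(1+\alpha a_1)(1+\alpha a_2). \tag{2.8}$$

This step uses the full condition $E[V\mid X]=\alpha X$, which a covering code need not provide. Put

$$\varepsilon=\alpha^2\rho^2/16,\qquad b=\Pr(\|\pi-\nu\|_\infty\ge\varepsilon).$$

For a distribution $\sigma$ on $\{-1,1\}^2$, write $\sigma_\tau(a)=(1-\tau)\sigma(a)+\tau\sigma(-a)$.

**Lemma 2.4.** $\;\Gamma_2\ge N\,E[H(\pi_\tau)-H(\pi)]+(1-b)\ln T-CA$.

**Proof.** Given $(Z,Z')$, the distribution $\pi$ is determined by $d_H(X,V)$ and $d_H(X,V')$. Each of these has entropy at most $CA$, by Lemmas 2.1(b) and 2.2. Since conditioning does not increase the entropy of $Y$,

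$$\Gamma_2\ge H(Y\mid Z,Z',\pi)-H(X\mid Z,Z',\pi)-CA. \tag{2.9}$$

Fix a value of $(Z,Z',\pi)$, and let $p$ be the conditional law of $X$. Split the coordinates into the classes $I_\pm=\{i:V_iV_i'=\pm1\}$, of sizes $n_\pm$; an empty class is ignored. Set $r_+=N\pi(-1,-1)$ and $r_-=N\pi(-1,1)$. The law $p$ is supported on the set $\mathcal T$ of vectors that differ from $V$ in exactly $r_+$ places of $I_+$ and $r_-$ places of $I_-$.

Let $\mu$ be the product law on $Q$ under which coordinate $i\in I_\pm$ differs from $V_i$ with probability $r_\pm/n_\pm$. Let $\tilde p$ and $\tilde\mu$ be the images of $p$ and $\mu$ under the noise, so that $\tilde p$ is the conditional law of $Y$.

On their supports, $\ln\mu$ and $\ln\tilde\mu$ are affine functions of the two disagreement counts. These counts have the same means under $p$ and $\mu$, and also under $\tilde p$ and $\tilde\mu$. Hence

$$H(p)=H(\mu)-\mathrm{KL}(p\|\mu),\qquad H(\tilde p)=H(\tilde\mu)-\mathrm{KL}(\tilde p\|\tilde\mu).$$

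Moreover, $H(\mu)=N[H(\pi)-\eta(n_+/N)]$ and $H(\tilde\mu)=N[H(\pi_\tau)-\eta(n_+/N)]$. Thus

$$H(\tilde p)-H(p)=N[H(\pi_\tau)-H(\pi)]+\mathrm{KL}(p\|\mu)-\mathrm{KL}(\tilde p\|\tilde\mu). \tag{2.10}$$

Let $p(\cdot\mid y)$ and $\mu(\cdot\mid y)$ be the posterior laws given that the noisy vector equals $y$. The chain rule and the support condition on $p$ give

$$\mathrm{KL}(p\|\mu)-\mathrm{KL}(\tilde p\|\tilde\mu)=\sum_y\tilde p(y)\,\mathrm{KL}\big(p(\cdot\mid y)\,\|\,\mu(\cdot\mid y)\big)\ge\sum_y\tilde p(y)\ln\frac1{\mu(\mathcal T\mid y)}. \tag{2.11}$$

The right-hand side is always nonnegative.

Suppose now that $\|\pi-\nu\|_\infty<\varepsilon$. Every entry of $\pi$ is then at least $\rho^2/2$. So $n_\pm\ge\rho^2N$, and the odds for each coordinate under $\mu$ lie in $[\rho^2/2,2/\rho^2]$. The law $\mu(\cdot\mid y)$ is a product law. Under it, the odds that coordinate $i$ differs from $y_i$ equal $\tau/(1-\tau)$ times a number in that interval. The two disagreement counts are therefore independent under $\mu(\cdot\mid y)$, and each has variance at least $cT$. By Lemma 2.1(a), $\mu(\mathcal T\mid y)\le C/T$ for every $y$. In this case, (2.11) is at least $\ln T-C$.

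Averaging (2.10) over $(Z,Z',\pi)$ and using (2.9) completes the proof. □

**Lemma 2.5.** $\;N\,E[H(\pi_\tau)-H(\pi)]\ge2\alpha\ell T+cbT-CA$.

**Proof.** By (2.8), $EH(\pi)=H(\nu)-E\,\mathrm{KL}(\pi\|\nu)$, and the same holds for $\pi_\tau$ and $\nu_\tau$. Hence

$$E[H(\pi_\tau)-H(\pi)]=H(\nu_\tau)-H(\nu)+E\big[\mathrm{KL}(\pi\|\nu)-\mathrm{KL}(\pi_\tau\|\nu_\tau)\big]. \tag{2.12}$$

Since $\nu(a)/\nu(-a)=e^{\ell(a_1+a_2)}$, Taylor's formula gives

$$H(\nu_\tau)-H(\nu)\ge\tau\sum_a\nu(a)\ln\frac{\nu(a)}{\nu(-a)}-C\tau^2=2\alpha\ell\tau-C\tau^2. \tag{2.13}$$

For any distribution $\sigma$, we have $\sigma_\tau=(1-2\tau)\sigma+2\tau\sigma_{1/2}$. By joint convexity of relative entropy,

$$\mathrm{KL}(\sigma\|\nu)-\mathrm{KL}(\sigma_\tau\|\nu_\tau)\ge2\tau g(\sigma),\qquad g(\sigma):=\mathrm{KL}(\sigma\|\nu)-\mathrm{KL}(\sigma_{1/2}\|\nu_{1/2}). \tag{2.14}$$

By the chain rule, $g(\sigma)$ is the conditional relative entropy of $\sigma$ with respect to $\nu$, given the product $a_1a_2$. It is continuous and nonnegative, and it vanishes only on the mixtures

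$$\sigma=s\,\nu(\cdot\mid a_1a_2=1)+(1-s)\,\nu(\cdot\mid a_1a_2=-1),\qquad 0\le s\le1.$$

Under such a mixture, $a_1$ has mean $2s\alpha/(1+\alpha^2)$. This equals $\alpha$ only when $s=(1+\alpha^2)/2$, that is, when $\sigma=\nu$. By compactness,

$$g(\sigma)+\Big|\sum_aa_1\sigma(a)-\alpha\Big|\ge c\qquad\text{whenever }\|\sigma-\nu\|_\infty\ge\varepsilon.$$

For $\sigma=\pi$, the absolute value equals $2|R-\rho N|/N$. Lemma 2.2 then gives $Eg(\pi)\ge cb-CA/N$. Combine this with (2.12)–(2.14), multiply by $N$, and use $N\tau^2=1$. □

When Lemmas 2.3–2.5 are combined, the terms $2\alpha\ell T$ and $\ln T$ cancel, leaving $b(cT-\ln T)\le CA$. For large $N$, it follows that

$$b\le CA/\sqrt N. \tag{2.15}$$

So the joint statistics of the two copies are rarely far from $\nu$. The last step is to show that they are often far from $\nu$ when the two copies select the same index.

**Lemma 2.6.** $\;\kappa\le b/\varepsilon+C/\sqrt N$.

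**Proof.** Consider the overlap

$$\Omega=\frac1N\langle V-\alpha X,V'-\alpha X\rangle=\sum_a\big(\pi(a)-\nu(a)\big)(a_1-\alpha)(a_2-\alpha).$$

As $\sum_a|a_1-\alpha||a_2-\alpha|=4$, we have $\Omega\le4\|\pi-\nu\|_\infty\le4$.

Let $s^j\in Q$ be the vector of signs of $v^j$, with the sign of zero taken as 1. Let $\mathcal E$ be the event that $J=J'$ and $d_H(X,s^J)>\rho N/2$. Wherever $X_i\ne s^J_i$, we have $|v_i^J-\alpha X_i|\ge\alpha$. Hence, on $\mathcal E$,

$$E[\Omega\mid X,J,J']=\frac1N\|v^J-\alpha X\|_2^2\ge\frac{\alpha^2\rho}2\ge8\varepsilon.$$

It follows that

$$8\varepsilon\Pr(\mathcal E)\le E[\Omega 1_{\mathcal E}]\le4\varepsilon\Pr(\mathcal E)+4b,$$

so $\Pr(\mathcal E)\le b/\varepsilon$. If $J=J'$ but $\mathcal E$ fails, then $X$ is within distance $\rho N/2$ of some $s^j$. By (2.4) and $m\le N\Lambda$, this has probability at most $mF(-\rho N/2)\le C\sqrt Ne^{-\ell\rho N/2}\le C/\sqrt N$. □

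Lemma 2.6, (2.15) and $A\ge c$ yield

$$\kappa\le\frac{CA}{\sqrt N}=\frac{C\kappa m}{N\Lambda}.$$

Dividing by $\kappa$ proves (2.5), and with it part (a).

We next prove part (b). Let $u$ be a random binary input, and put

$$r=\lfloor\rho N\rfloor,\qquad \beta=1-2r/N\ge\alpha,\qquad p=2^{-N}\binom Nr.$$

Fix $x\in Q$. The Hamming sphere $\Sigma=\{v\in Q:d_H(v,x)=r\}$ has centroid $\beta x$. We will show that, with very high probability, this centroid is a convex combination of windows lying in $\Sigma$. This requires two facts: every closed half-space through the centroid contains a fixed fraction of $\Sigma$, and overlapping windows rarely fall in $\Sigma$ together.

**Lemma 2.7.** (a) *If $v$ is uniform on $\Sigma$, then $\Pr(\langle h,v-\beta x\rangle\le0)\ge c$ for every $h\in\mathbb R^N$.*

(b) *If $1\le j<N$ and the windows $w^t,w^{t+j}$ lie inside $u_1,\dots,u_n$, then*

$$\Pr(w^{t+j}\in\Sigma\mid w^t\in\Sigma)\le e^{-cj}.$$

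*The constants do not depend on $x$ or $h$.*

**Proof.** (a) The set $S=\{i:v_i\ne x_i\}$ is a uniform $r$-element set, and

$$\xi:=\langle h,v-\beta x\rangle=\sum_{i\in S}a_i,\qquad a_i=2\langle h,x\rangle/N-2h_ix_i.$$

Here $\sum_ia_i=0$. If all $a_i$ vanish there is nothing to prove, so we normalize to $\sum_ia_i^2=1$. Then $E\xi=0$, and

$$E\xi^2=\frac{r(N-r)}{N(N-1)}\ge c,\qquad E\xi^4\le\frac rN+\frac{3r^2}{N^2}\le2,$$

where the fourth moment is bounded by Lemma 2.1(c). Hölder's inequality gives $(E|\xi|)^2\ge(E\xi^2)^3/E\xi^4$. Since $E\xi=0$, the Cauchy–Schwarz inequality gives $(E|\xi|)^2\le4E\xi^2\Pr(\xi\le0)$. Thus $\Pr(\xi\le0)\ge(E\xi^2)^2/(4E\xi^4)\ge c$.

(b) Condition on $w^t\in\Sigma$, so that $S=\{i:w_i^t\ne x_i\}$ is a uniform $r$-element set. Put $a_i=1-x_ix_{i+j}$ for $i\le N-j$, and $a_i=1$ for $i>N-j$. Then $0\le a_i\le2$ and $a:=\sum_ia_i\ge j$. We have

$$\langle x,w^{t+j}\rangle-\langle x,w^t\rangle=\sum_{k=1}^jx_ku_{t+j-k}-a+2\sum_{i\in S}a_i. \tag{2.16}$$

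The first sum consists of $j$ independent uniform signs, which are also independent of $S$. For $s>0$, Lemma 2.1(c) and the inequality $e^z-1\le ze^z$ give

$$E\exp\Big(2s\sum_{i\in S}a_i\Big)\le\Big(\frac1N\sum_ie^{2sa_i}\Big)^r\le\exp(2\rho se^{4s}a).$$

Since $2\rho<1$, we can fix $s>0$, depending only on $K$, with $1-2\rho e^{4s}\ge s$. If $w^{t+j}\in\Sigma$, then (2.16) vanishes. By the exponential Markov inequality, this has probability at most

$$\exp\big(js^2/2-sa(1-2\rho e^{4s})\big)\le e^{-js^2/2}.\qquad□$$

Now take $M=\lfloor n/(2N-1)\rfloor$ disjoint blocks of the input, each of length $2N-1$. The blocks are independent, and each contains $N$ windows.

**Lemma 2.8.** *Suppose that $M\ge2N$ and $\theta:=Mp\ge1$. The probability that $\beta x$ lies outside the convex hull of the windows is at most $(e\theta e^{-c\theta})^N$.*

**Proof.** Let $L$ be the number of windows of a given block that lie in $\Sigma$. Then $EL=Np$, and Lemma 2.7(b) gives $EL^2\le CNp$. Call the block *active* if $L>0$; this has probability at most $Np$. Independently in each active block, select one of these $L$ windows uniformly at random and subtract $\beta x$. Call the result the *sample* of the block.

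Fix $h\in\mathbb R^N$, and let $L_h\le L$ count the windows $w\in\Sigma$ of the block with $\langle h,w-\beta x\rangle\le0$. By Lemma 2.7(a), $EL_h\ge cNp$. By the Cauchy–Schwarz inequality, the probability that the block is active and its sample $z$ satisfies $\langle h,z\rangle\le0$ is

$$E\Big[\frac{L_h}L1_{\{L>0\}}\Big]\ge\frac{(EL_h)^2}{E[L_hL]}\ge\gamma Np, \tag{2.17}$$

where $\gamma>0$ depends only on $K$.

Suppose that $\beta x$ is outside the convex hull of the windows and that some block is active. The convex hull of the samples then has a point $h\ne0$ of least Euclidean norm. Every sample $z$ satisfies $\langle h,z\rangle\ge\|h\|_2^2>0$. By Carathéodory's theorem in the hyperplane $\langle h,z\rangle=\|h\|_2^2$, the point $h$ is a convex combination of some $i\le N$ samples. These samples determine $h$, since it is also the least-norm point of their convex hull.

We take a union bound over the choice of these $i$ blocks. They are all active with probability at most $(Np)^i$. Given their samples, $h$ is fixed, and each of the other $M-i$ blocks must avoid the event in (2.17). The case of no active block is covered by the term $i=0$. The probability in question is therefore at most

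$$\sum_{i=0}^N\binom Mi(Np)^i(1-\gamma Np)^{M-i}\le e^{-\gamma N\theta/2}\sum_{i=0}^N\frac{(N\theta)^i}{i!}\le\big(e\theta e^{-\gamma\theta/2}\big)^N.\qquad□$$

Let $n\ge c_2N^{3/2}\Lambda$. For large $N$, we have $M\ge n/(4N)\ge2N$, and (2.4) gives $\theta\ge c\,c_2$. Choose $c_2$ so large that this forces $\theta\ge1$ and $e\theta e^{-\gamma\theta/2}\le1/4$.

By Lemma 2.8 and a union bound over $x\in Q$, all the points $\beta x$ lie in $\operatorname{conv}\{\pm w^t\}$ with probability at least $1-2^{-N}$. This hull contains the origin and $\alpha\le\beta$, so (2.3) holds. This completes the proof of Theorem 2.2. □

## 3. Conclusions

For each fixed $K>1$, the ratio $n^*(N,K)/2^{Nf(1/K)}$ lies between constant multiples of $N$ and $N^{3/2}$. For random binary inputs, the corresponding ratio has order exactly $N^{3/2}$. The proof of the lower bound does not use the convolution structure. It therefore also applies to the total number of output samples in several experiments, and to the dimension $m$ of any linear embedding of $\ell_1^N$ into $\ell_\infty^m$ with distortion $K$.

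We have not determined the exact order for the best input. We conjecture that the upper bound is the correct one, so that a random binary input is optimal up to a factor depending only on $K$.

## References

[1] B. Berger, The fourth moment method, *SIAM J. Comput.* **26** (1997) 1188–1207.

[2] F. Chung and J.N. Cooper, De Bruijn cycles for covering codes, *Random Structures Algorithms* **25** (2004) 421–431.

[3] G. Cohen, I. Honkala, S. Litsyn and A. Lobstein, *Covering Codes* (North-Holland, Amsterdam, 1997).

[4] T.M. Cover and J.A. Thomas, *Elements of Information Theory*, 2nd ed. (Wiley, Hoboken, NJ, 2006).

[5] H.S.M. Coxeter, L. Few and C.A. Rogers, Covering space with equal spheres, *Mathematika* **6** (1959) 147–157.

[6] M.A. Dahleh, T.V. Theodosopoulos and J.N. Tsitsiklis, The sample complexity of worst-case identification of FIR linear systems, *Systems Control Lett.* **20** (1993) 157–166.

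[7] A. Giannopoulos and M. Hartzoulaki, Random spaces generated by vertices of the cube, *Discrete Comput. Geom.* **28** (2002) 255–273.

[8] D.W. Hadwin, K.J. Harrison and J.A. Ward, Worst-case identification of linear systems: existence and complexity, *Proc. Centre Math. Appl. Austral. Nat. Univ.* **36**.

[9] S. Hayakawa, T. Lyons and H. Oberhauser, Estimating the probability that a given vector is in the convex hull of a random sample, *Probab. Theory Related Fields* **185** (2023) 705–746; arXiv:2101.04250.

[10] W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* **58** (1963) 13–30.

[11] B. Kacewicz and M. Milanese, On the optimal experiment design in the worst-case $\ell_1$ system identification, *Proc. IEEE Conf. Decision and Control* (1992) 56–61.

[12] M. Liu, The minimum density of binary covering codes, preprint, arXiv:2612.45940.

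[13] P.M. Mäkilä, Robust identification and Galois sequences, *Internat. J. Control* **54** (1991) 1189–1200.

[14] K. Poolla and A. Tikku, On the time complexity of worst-case system identification, *IEEE Trans. Automat. Control* **39** (1994) 944–950.

[15] J. Spencer, Six standard deviations suffice, *Trans. Amer. Math. Soc.* **289** (1985) 679–706.

[16] H. Ta and V.K. Vu, Near-optimal covering sequences, preprint (2026), arXiv:2606.29236.

[17] M. Talagrand, *Spin Glasses: A Challenge for Mathematicians* (Springer, Berlin, 2003).

[18] D.N.C. Tse, M.A. Dahleh and J.N. Tsitsiklis, Optimal asymptotic identification under bounded disturbances, *IEEE Trans. Automat. Control* **38** (1993) 1176–1190.

[19] V.H. Vu, De Bruijn covering codes with arbitrary alphabets, *Adv. Appl. Math.* **34** (2005) 65–70.

[20] A.D. Wyner and J. Ziv, A theorem on the entropy of certain binary sequences and applications: Part I, *IEEE Trans. Inform. Theory* **19** (1973) 769–772.

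[21] Z. Zhang, E.-H. Yang and V.K. Wei, The redundancy of source coding with a fidelity criterion, Part one: Known statistics, *IEEE Trans. Inform. Theory* **43** (1997) 71–91.

[22] Z. Zhang and R.W. Yeung, On characterization of entropy function via information inequalities, *IEEE Trans. Inform. Theory* **44** (1998) 1440–1452.
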